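# Information consistency of the sceptical Bayes factor for general sample sizes, likelihoods and sceptics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sceptical Bayes factor measures replication success by confronting an advocate of an original finding with a sceptic whom that finding did not convince. It is known to be information consistent for two equally large studies with a normal likelihood and a normal sceptical prior. We determine its exact exponential rate for every ratio of sample sizes, for log-concave likelihoods in any dimension, and for priors with normal, Laplace, Cauchy and other tails. We then obtain the exact rate, and a sharp condition for consistency, against all symmetric unimodal sceptics at once. In the normal model we add two finite-sample results. The first links the sceptical Bayes factor to the sceptical $p$-value. The second shows that success against all sceptics at a level below $1/2$ requires a relative effect estimate above $1-1/\sqrt2$, whatever the sample sizes. This constant is optimal, and no positive bound of this kind exists for the normal sceptic.

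*Key words:* Bayes factor, information consistency, prior robustness, replication studies, reverse-Bayes

## 1 Introduction

A measure of replication success should become decisive when two large studies find the same effect. It should also withhold success when the replication finds only a small fraction of the original effect. Reverse-Bayes methods (Good, 1950; Matthews, 2001) address both demands by constructing a sceptic who is unconvinced by the original study and testing that sceptic against the replication. Held (2020) did this with tail probabilities, and Pawel and Held (2022) with Bayes factors.

The central asymptotic result of Pawel and Held (2022, Section 3.4) is that their *sceptical Bayes factor* is information consistent. For a scalar effect, normal likelihoods, a normal sceptic and equal sample sizes, it tends to zero exponentially if the replication effect exceeds $\sqrt2-1$ times the original effect. For unequal sample sizes they computed the limiting success boundary at a fixed level (their Appendix E). They also defined versions for exact $t$ and binomial likelihoods and suggested multivariate and Cauchy versions, without asymptotic theory for these.

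Later work on consistency has kept the original study fixed. The Bayes factor of sceptic against advocate then has a finite positive limit (Ly and Wagenmakers, 2022; Consonni and Egidi, 2025). Consonni and Egidi added a point mass to the sceptical prior. This gives consistency when the effect is zero, but still a positive limit when it is not.

This paper treats the case in which both studies grow, at arbitrary relative speed. Theorem 1 gives the exact rate for general likelihoods and families of sceptics. Theorem 2 removes the choice of a family by taking the worst case over all symmetric unimodal priors. Optimising a single Bayes factor over this class goes back to Berger and Sellke (1987); here one prior enters two competing Bayes factors. A consequence is that, when both studies have the same non-zero effect, the evidence against every such sceptic grows exponentially in the smaller sample size.

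Section 2 defines the procedures and Section 3 states their properties. Section 4 verifies the assumptions for non-normal models, Section 5 gives a numerical illustration, and Section 6 discusses limitations. The proofs are in the appendices.

### Notation and assumptions

The effect is $\theta\in\mathbb R^p$, with null value $0$. Fix a norm and write $B_t=\{\theta:\|\theta\|\le t\}$. The original and replication studies have sample sizes $n_o,n_r$ and likelihoods $L_o,L_r$, with nuisance parameters integrated out. Let $f_i=L_i/\int L_i$ and $P_i(t)=\int_{B_t}f_i$. The advocacy prior has density $f_A$; usually $f_A=f_o$.

In asymptotic statements $n=\min(n_o,n_r)\to\infty$, with
$$n_o/n\to a\in[1,\infty],\qquad n_r/n\to b\in[1,\infty].$$
Either study may therefore be arbitrarily larger than the other. We make two assumptions.

**(A1)** For $i\in\{o,r\}$, $L_i$ is positive and log-concave, and there is a $\theta_i$ such that, for every $\theta$,
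$$-n_i^{-1}\log\{L_i(\theta)/L_i(\theta_i)\}\to K_i(\theta)<\infty,$$
with $K_i(\theta)>0$ for $\theta\ne\theta_i$. The density $f_A$ satisfies the same condition as $L_o$, with the same $\theta_o$ and $K_o$.

**(A2)** $\theta_o\neq0$. If $b=\infty$, then also $\theta_r\ne0$.

The results are deterministic consequences of these assumptions. In the models of Section 4, (A1) holds almost surely with $\theta_i$ the true effect in study $i$. We write $x_+=\max(x,0)$ and use the conventions $\infty\cdot0=0$ and $0^0=0$.

## 2 Reverse-Bayes assessment with general sceptical priors

Let $\mathcal U$ be the class of probability distributions that consist of a point mass at zero and a density $u(\|\theta\|)$ with non-increasing *profile* $u$. Either part may be absent. For $p=1$ these are the unimodal priors symmetric about zero, which include the mixtures of Consonni and Egidi (2025). A sceptic $\pi\in\mathcal U$ has the two Bayes factors
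$$\mathrm{BF}_{0:S}(\pi)=\frac{f_o(0)}{\int f_o\,d\pi},\qquad \mathrm{BF}_{S:A}(\pi)=\frac{\int f_r\,d\pi}{m_A},\qquad\text{where } m_A=\int f_rf_A .$$
The first is small if the original data convince the sceptic of an effect. The second is small if the advocate predicts the replication better than the sceptic does. For the point mass $\delta_0$, the second is the replication Bayes factor of Verhagen and Wagenmakers (2014).

### 2.1 A family of sceptics

Let $\pi_0=\delta_0$. For $\tau>0$, let $\pi_\tau$ have density $\tau^{-p}h(\|\theta\|/\tau)$, where $h:[0,\infty)\to(0,\infty)$ is non-increasing. We say that the family has

- *tail index $\alpha>0$* if $-\log h(x)\sim Cx^\alpha$ as $x\to\infty$, for some $C>0$;
- *tail index $0$* if $-\log h(x)\sim(p+\nu)\log x$ as $x\to\infty$, for some $\nu>0$.

Normal priors have index 2, Laplace priors have index 1, and Cauchy and Student priors have index 0.

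For $\gamma\in(0,1)$, let $\tau_\gamma$ be the smallest solution of $\mathrm{BF}_{0:S}(\pi_\tau)=\gamma$. There is *success at level $\gamma$* if $\tau_\gamma$ exists and $\mathrm{BF}_{S:A}(\pi_{\tau_\gamma})\le\gamma$. The sceptical Bayes factor $\mathrm{BF}_S$ is the infimum of the successful levels, and we set it to one if there are none. For normal priors this is the definition of Pawel and Held (2022).

### 2.2 All sceptics at once

We define the *universal sceptical Bayes factor* by
$$\mathrm{BF}_U=\sup_{\pi\in\mathcal U}\ \min\{1,\ \mathrm{BF}_{0:S}(\pi),\ \mathrm{BF}_{S:A}(\pi)\}.\tag{1}$$
If $\mathrm{BF}_U<\gamma<1$, then every sceptic with $\mathrm{BF}_{0:S}(\pi)\ge\gamma$ has $\mathrm{BF}_{S:A}(\pi)<\gamma$. This includes sceptics who choose their prior after seeing both studies.

## 3 Properties

### 3.1 Information consistency

Put $k_i(t)=\min_{B_t}K_i$ and $J=\min_\theta\{aK_o(\theta)+bK_r(\theta)\}$, which is finite. For $t\ge0$ define
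$$M(t)=a\{K_o(0)-k_o(t)\},\qquad S(t)=b\,k_r(t)-J.$$
Here $M(t)$ is the rate at which the original data favour the best effect in $B_t$ over zero. Likewise, $S(t)$ is the rate at which the replication favours the advocate over the best effect in $B_t$. For $\lambda\ge0$ let
$$G(\lambda)=\sup_{t\ge0}\{M(t)-\lambda t^\alpha\},\qquad R(\lambda)=\inf_{t\ge0}\{S(t)+\lambda t^\alpha\}.$$

**Theorem 1.** *Assume (A1) and (A2), and let the sceptical family have tail index $\alpha\ge0$. Then*
$$-\frac1n\log\mathrm{BF}_S\ \to\ \rho_\alpha=\Big[\sup_{0\le\lambda<\infty}\min\{G(\lambda),R(\lambda)\}\Big]_+ .$$
*For $\alpha>1$, we have $\rho_\alpha>0$ if and only if $S(0)>0$. For every $\alpha$, if $S(0)<0$ then eventually there is no success at any level.*

The quantity $S(0)$ is the exponent of the replication Bayes factor. With a normal sceptic, the two methods are therefore exponentially consistent for the same pairs of effects, although their rates differ.

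**Theorem 2.** *Assume (A1) and (A2). Then*
$$-\frac1n\log\mathrm{BF}_U\ \to\ \rho_U=\Big[\inf_{t\ge0}\max\Big\{S(t),\frac{M(t)+S(t)}2\Big\}\Big]_+ ,$$
*and $\rho_\alpha\ge\rho_U$ for every $\alpha$. Let $D=\inf_{t\ge0}\{M(t)+S(t)\}$. Then $\rho_U>0$ if and only if $D>0$. If $D<0$, then $\mathrm{BF}_U\to1$.*

The case of a common effect is particularly simple.

**Corollary.** *Assume (A1) with $\theta_o=\theta_r\ne0$, and let $n_o,n_r\to\infty$ in any manner. Then $\mathrm{BF}_U$, and $\mathrm{BF}_S$ for every tail index, tend to zero exponentially in $\min(n_o,n_r)$. If $K_o=K_r=K$, then*
$$-\log\mathrm{BF}_U\sim K(0)\min\Big\{\frac{n_o}2,\ \frac{n_on_r}{n_o+n_r}\Big\}.\tag{2}$$
*If in addition $n_o/n_r\to1$, then $\rho_\alpha=\rho_U=K(0)/2$ for every $\alpha$.*

For an exact replication of equal size, protection against all sceptics thus costs nothing in the exponent. Appendices A to C contain the proofs.

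### 3.2 Comparison of sceptics in the normal model

In the rest of Section 3, $p=1$ and the estimates $\hat\theta_i\sim\mathrm N(\theta_i,\sigma_i^2)$ are independent, with $\sigma_i^2=\kappa/n_i$ and $f_A=f_o$. Write
$$z_i=\frac{\hat\theta_i}{\sigma_i},\quad c=\frac{\sigma_o^2}{\sigma_r^2},\quad w=1+\frac1c,\quad d=\frac{\hat\theta_r}{\hat\theta_o},\quad d_*=\frac{\theta_r}{\theta_o},\quad Q=\frac{(\hat\theta_o-\hat\theta_r)^2}{\sigma_o^2+\sigma_r^2}.$$
Let $d_R=1/(1+\sqrt{1+c})$. For $c\le3$ put $d_L=d_U=d_R$. For $c>3$ put
$$d_L=1+w-\sqrt{3w},\qquad d_U=1-\sqrt{(1-c^{-2})/2}.$$
Theorems 1 and 2 then give Table 1 (Appendix D).

*Table 1: Relative effect sizes with a positive exponential rate, for fixed $c\in(0,\infty)$.*

| Sceptic | The rate is positive if and only if | Positive lower threshold as $c\to\infty$ |
|---|---|---|
| Normal (any $\alpha>1$) | $d_*>d_R$ or $d_*<-1/(\sqrt{1+c}-1)$ | $0$ |
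| Laplace ($\alpha=1$) | $d_L<d_*<1+w+\sqrt{3w}$ | $2-\sqrt3$ |
| Cauchy ($\alpha=0$) | $d_R<d_*<1+\sqrt w$ | $0$ |
| All of $\mathcal U$ | $d_U<d_*<1+\sqrt w$ | $1-1/\sqrt2$ |

At $c=1$ the first row is the consistency result of Pawel and Held (2022), and $d_R$ agrees with the fixed-level limit in their Appendix E. The last row shows that their threshold $\sqrt2-1$ holds against all sceptics, provided $d_*<\sqrt2+1$. The shape of the prior affects the positive lower threshold only when the replication is more than three times as large as the original.

### 3.3 Finite samples and the sceptical $p$-value

For the normal sceptic, the limit can be replaced by a bound that is uniform in $c$ and $d$. If $z_r^2>Q$, let $\zeta$ be the unique solution in $(0,\min\{z_o^2,z_r^2-Q\})$ of
$$\Big(\frac{z_o^2}{\zeta}-1\Big)\Big(\frac{z_r^2}{\zeta+Q}-1\Big)=c.\tag{3}$$
Otherwise let $\zeta=0$.

**Theorem 3.** *For the normal sceptic, all $|z_o|>1$, all $c>0$ and all $d$,*
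$$|-2\log\mathrm{BF}_S-\zeta|\le\log z_o^2+2.$$
*If $z_o^2\ge5$ and $z_r^2\le Q$, there is no success at any level.*

The proof is in Appendix E. With $Q$ replaced by zero, (3) is the equation for the squared $z$-value behind the sceptical $p$-value (Held, 2020; Held et al., 2022, equation 4). Up to a logarithmic term, the two statistics thus differ only through the incompatibility measure $Q$. For $c=1$ we obtain
$$\zeta=\frac{z_o^2(d^2+2d-1)_+}{2(1+d^2)},$$
which matches the leading term found by Pawel and Held.

Theorem 3 also settles the boundary of the first row of Table 1. At either endpoint, $|z_r|-\sqrt Q$ coincides, with probability tending to one, with a centred non-degenerate normal variable. Hence $\Pr(z_r^2\le Q)\to1/2$. The condition in that row is therefore necessary and sufficient for $\mathrm{BF}_S\to0$ in probability.

### 3.4 Shrinkage and replication paradoxes

Pawel and Held (2022) showed that the smallest successful positive $d$ stays away from zero when either $c$ or $|z_o|$ grows and the other is fixed. This protection is lost when both grow, because $d_R\to0$. For example, $z_o=30$, $c=400$ and $d=0.1$ give success at level $1/10$ with the normal sceptic. That sceptic also allows success with estimates of opposite sign, which is known as the replication paradox (Ly et al., 2019). The universal version excludes both outcomes at every sample size.

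**Theorem 4.** *For all $z_o\ne0$ and $c>0$,*
$$\mathrm{BF}_U<\tfrac12\quad\Longrightarrow\quad d>1-\frac1{\sqrt2}\approx0.293 .$$
*The constant cannot be increased, even if $1/2$ is replaced by any smaller positive level.*

The proof is in Appendix F.

## 4 Non-normal models

Consider independent observations from a minimal exponential family with natural parameter space $\mathbb R^p$. The strong law of large numbers gives (A1), with $K_i(\theta)$ the Kullback–Leibler divergence $\mathrm{KL}(\theta_i\,\|\,\theta)$.

The two exact models of Pawel and Held (2022, Section 4) involve an integral over a nuisance variable. In both, the integrand is jointly log-concave, so the integral is log-concave in $\theta$ (Prékopa, 1973). For fixed $\theta$, minus the log-integrand divided by $n_i$ is convex in the nuisance variable and converges to a function with a unique minimiser. The argument of Lemma 1 in Appendix A then shows that the exponent of the integral is the minimum of that function.

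### 4.1 Standardised mean difference

Let the statistic $T_i$ be non-central $t$ with $n_i$ degrees of freedom and non-centrality $\theta\sqrt{n_i^*}$, where $n_i^*/n_i\to q\in(0,\infty)$. With $\hat\theta_i=T_i/\sqrt{n_i^*}$,
$$L_i(\theta)\propto\int_0^\infty\exp\{n_i\log s-n_is^2/2-n_i^*(\hat\theta_is-\theta)^2/2\}\,ds.$$
Since $\hat\theta_i\to\theta_i$ almost surely, (A1) holds with
$$K_i(\theta)=\min_{s>0}\Big\{\frac{s^2-1}2-\log s+\frac q2(\theta_is-\theta)^2\Big\},\qquad K_i(0)=\tfrac12\log(1+q\theta_i^2).$$

The consistency threshold now depends on the size of the effect. Take $n_o=n_r$ and $0<d_*<1$. The choices $s_r^2=2/(1+d_*^2)$, $s_o=d_*s_r$ and $\theta=\theta_rs_r$ give $J\le\log\{(1+d_*^2)/(2d_*)\}$. By Theorem 1, the normal sceptic therefore gives consistency whenever
$$\sqrt q\,|\theta_o|>\frac{1-d_*^2}{2d_*^2}.$$
For large standardised effects this includes ratios far below $\sqrt2-1$.

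### 4.2 Log odds ratio

Suppose that study $i$ has two binomial arms, with success probabilities $p_{1i},p_{2i}\in(0,1)$ and limiting shares $q$ and $1-q$ of the sample, where $0<q<1$. Let $\operatorname{expit}(\eta)=e^\eta/(1+e^\eta)$. On the logit scale the Jeffreys density is proportional to $e^{\eta/2}/(1+e^\eta)$, which is log-concave and does not depend on $n_i$. Both the marginal likelihood and the advocacy posterior under Jeffreys priors therefore satisfy (A1), with
$$K_i(\theta)=\min_\eta\big[q\,\mathrm{KL}\{p_{1i}\,\|\operatorname{expit}(\theta+\eta)\}+(1-q)\,\mathrm{KL}\{p_{2i}\,\|\operatorname{expit}(\eta)\}\big],$$
where KL is the divergence between Bernoulli distributions.

## 5 Application

Table 2 shows six study pairs from the Social Sciences Replication Project (Camerer et al., 2018). The values of $c$, $d$, $Q$ and $\mathrm{BF}_S$ come from Table 1 of Pawel and Held (2022). The other columns are computed from these rounded entries, using $z_o^2=wQ/(1-d)^2$ and $z_r^2=cd^2z_o^2$.

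*Table 2: The universal threshold and the approximation from Theorem 3.*

| Original study | $c$ | $d$ | $Q$ | $d_U$ | $e^{-\zeta/2}$ | $\mathrm{BF}_S$ |
|---|---|---|---|---|---|---|
| Aviezer et al. | 0.92 | 0.60 | 3.49 | 0.42 | 1/83 | 1/78 |
| Derex et al. | 1.29 | 0.65 | 1.14 | 0.40 | 1/11 | 1/8.5 |
| Karpicke and Blunt | 1.24 | 0.58 | 1.75 | 0.40 | 1/6.8 | 1/5.6 |
| Duncan et al. | 7.42 | 0.57 | 1.29 | 0.30 | 1/3.8 | 1/3.1 |
| Janssen et al. | 0.65 | 0.48 | 3.51 | 0.44 | 1/1.9 | 1/1.6 |
| Pyc and Rawson | 9.18 | 0.38 | 1.79 | 0.30 | 1/1.5 | 1/1.2 |

In these cases the approximation is considerably closer than Theorem 3 guarantees. The Janssen et al. pair lies near its threshold, which accounts for its weak result despite $z_o^2\approx33$. Eight other pairs in the project have $d\le0.23$. By Theorem 4 they have $\mathrm{BF}_U\ge1/2$, and would at any sample sizes with the same $d$.

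## 6 Discussion

Information consistency of the sceptical Bayes factor does not depend on normality, on balanced sample sizes or on a particular sceptical prior. Its behaviour under strong shrinkage does depend on the prior. In the normal model, with enough data, normal and Cauchy sceptics accept any positive fraction of the original effect. The universal version requires more than 29% of it and remains exponentially consistent for a common effect.

Some cases are left open. The dimension is fixed and the likelihoods are log-concave. For $\alpha\le1$ with $S(0)\ge0$, a zero rate in Theorem 1 does not exclude slower convergence to zero. The same applies to the boundary $D=0$, and to $S(0)=0$ outside the normal setting of Section 3.3. Theorems 3 and 4 are proved only for the scalar normal model.

## Appendix A: Exponents of marginal likelihoods

The two lemmas below are versions of Laplace's method. The first is standard, and we include its proof for completeness.

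**Lemma 1.** *Let $L$ satisfy (A1) with sample size $N$, limit $K$ and minimiser $\theta_*$. Then $L$ is eventually integrable, and $f=L/\int L$ has the following properties.*

1. *$-N^{-1}\log f\to K$ uniformly on compact sets.*
2. *For each $\delta>0$ there is an $\eta>0$ such that, eventually, $f(\theta)\le e^{-N\eta\|\theta-\theta_*\|}$ whenever $\|\theta-\theta_*\|\ge\delta$. In particular, the mass of each neighbourhood of $\theta_*$ tends to one.*
3. *For $t>0$, $P(t)=\int_{B_t}f$ satisfies $-N^{-1}\log P(t)\to k(t)=\min_{B_t}K$.*

*Proof.* The functions $K_N=-N^{-1}\log\{L/L(\theta_*)\}$ are convex and vanish at $\theta_*$. Pointwise convergence of finite convex functions to a finite limit on an open convex set is uniform on compact subsets (Rockafellar, 1970, Theorem 10.8). So $K$ is continuous, and for some $\eta>0$ we eventually have $K_N\ge2\eta\delta$ on the sphere $\|\theta-\theta_*\|=\delta$. By convexity, $K_N(\theta)\ge2\eta\|\theta-\theta_*\|$ outside this sphere.

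This tail bound, uniform convergence and $\min K=0$ give $\int e^{-NK_N}=e^{o(N)}$. Statements 1 and 2 follow. Statement 3 follows from statement 1, since every neighbourhood of a point of $B_t$ meets $B_t$ in positive volume. ∎

Next we show that
$$-n^{-1}\log m_A\to J.\tag{4}$$
If $a,b<\infty$, statement 1 gives this exponent for the integral over any sufficiently large ball. The remaining integral is at most the supremum of $f_A$ outside the ball. By statement 2, its exponent can be made arbitrarily large.

If $b=\infty$, then $a=1$. For a ball $V$ centred at $\theta_r$,
$$\inf_Vf_A\cdot\int_Vf_r\ \le\ m_A\ \le\ \sup_Vf_A+\sup_{V^c}f_r.$$
Here $\int_Vf_r\to1$, and the last term decays faster than any exponential in $n$. Shrinking $V$ gives the exponent $K_o(\theta_r)=J$. The case $a=\infty$ is symmetric.

**Lemma 2.** *Let $f$ be as in Lemma 1, with $N/n\to\beta\in[1,\infty]$, and suppose $\theta_*\ne0$ if $\beta=\infty$. On $(0,\infty)$, let $v\ge0$ be non-decreasing and either finite and continuous or identically infinite. Set $v(0)=0$. For $\pi_n\in\mathcal U$ with profiles $u_n$, put*
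$$E_n=-n^{-1}\log\int f\,d\pi_n,\qquad I=\inf_{t\ge0}\{\beta k(t)+v(t)\}.$$

*(a) If $\liminf\{-n^{-1}\log u_n(t)\}\ge v(t)$ for all $t>0$, then $\liminf E_n\ge I$.*

*(b) If $\limsup\{-n^{-1}\log u_n(t)\}\le v(t)$ and $\liminf\pi_n(B_t)>0$ for all $t>0$, then $\limsup E_n\le I$.*

*Proof.* First let $\beta<\infty$. The function $k$ is continuous and vanishes for $t\ge\|\theta_*\|$, so it has a modulus of continuity $\omega$. Fix $\delta>0$ and an integer $m\ge1$ with $m\delta\ge\|\theta_*\|$. Monotonicity of $u_n$ gives
$$\int f\,d\pi_n\le\sup_{B_\delta}f+\sum_{j=1}^{m-1}u_n(j\delta)\,P\{(j+1)\delta\}+u_n(m\delta).$$
Under (a), each term has lower exponent at least $I-\beta\omega(\delta)$. Letting $\delta\downarrow0$ proves (a).

For (b), use the two bounds
$$\int f\,d\pi_n\ge u_n(t)P(t),\qquad\int f\,d\pi_n\ge\pi_n(B_\delta)\inf_{B_\delta}f.$$
The first covers each $t>0$ in the definition of $I$. The second covers $t=0$ on letting $\delta\downarrow0$.

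If $\beta=\infty$, then $I=v(\|\theta_*\|)$. For $0<s<\|\theta_*\|<t$,
$$u_n(t)P(t)\le\int f\,d\pi_n\le\sup_{B_s}f+u_n(s).$$
Here $P(t)\to1$, and $\sup_{B_s}f$ decays faster than any exponential in $n$. Let $s$ and $t$ tend to $\|\theta_*\|$. ∎

We also record a consequence of the convexity of $K_o$:
$$K_o(0)-k_o(t)\ge K_o(0)\min\{1,t/\|\theta_o\|\}.\tag{5}$$
Thus $M(t)>0$ for $t>0$. If $a=\infty$, then $M(t)=\infty$ for all $t>0$.

## Appendix B: Proof of Theorem 1

*The sceptical scale is bounded.* By dominated convergence, $\int f_o\,d\pi_\tau=\int f_o(\tau x)h(\|x\|)\,dx$ is continuous in $\tau\ge0$. For $\tau>0$ it is at most $\tau^{-p}h(0)$. At $\tau=1$ it is eventually at least $h(\|\theta_o\|+1)/2$.

There is therefore a constant $T>1$ such that, eventually, $\mathrm{BF}_{0:S}(\pi_\tau)>\mathrm{BF}_{0:S}(\pi_1)$ for all $\tau\ge T$. Since $\mathrm{BF}_{0:S}(\pi_0)=1$, any level $\gamma<1$ attained at such a $\tau$ is also attained in $(0,1)$. Hence $\tau_\gamma\le T$ whenever it exists.

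*Exponents along a sequence of scales.* Put $\Lambda(\tau)=C\tau^{-\alpha}$ if $\alpha>0$, and $\Lambda(\tau)=\nu\log(1/\tau)$ if $\alpha=0$. For fixed $t>0$,
$$-\log\{\tau^{-p}h(t/\tau)\}\sim\Lambda(\tau)t^\alpha\qquad(\tau\downarrow0),$$
and both sides are bounded for $\tau$ in compact subsets of $(0,\infty)$.

Suppose $\tau_n\in(0,T]$ and $\Lambda(\tau_n)/n\to\lambda\in[0,\infty]$. Since $\pi_{\tau_n}(B_t)\ge\pi_T(B_t)>0$, both parts of Lemma 2 apply with $v(t)=\lambda t^\alpha$. Together with Lemma 1 and (4), they give
$$-n^{-1}\log\mathrm{BF}_{S:A}(\pi_{\tau_n})\to R(\lambda),\tag{6}$$
$$-n^{-1}\log\mathrm{BF}_{0:S}(\pi_{\tau_n})\to G(\lambda)\quad\text{unless }a=\lambda=\infty.\tag{7}$$
Here $R(\infty)=S(0)$, and $G(\infty)=0$ for $a<\infty$. When $a=\infty$ and $\lambda<\infty$, the limit in (7) is infinite, because $f_o(0)$ has infinite exponent and $\int f_o\,d\pi_{\tau_n}$ has a finite one.

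Moreover, $R(\lambda)\uparrow S(0)$ as $\lambda\to\infty$. For $b<\infty$ this holds because $S$ is continuous and bounded below. For $b=\infty$ it holds because $R(\lambda)=\lambda\|\theta_r\|^\alpha-J$.

*The rate is at least $\rho_\alpha$.* Since $\mathrm{BF}_S\le1$, we may assume $\rho_\alpha>0$. Let $0<\ell<\rho_\alpha$ and choose a finite $\lambda$ with $G(\lambda)>\ell$ and $R(\lambda)>\ell$. Then $\lambda>0$, because $R(0)=-J\le0$.

Define $\tau_n$ by $\Lambda(\tau_n)=n\lambda$, and put $\gamma=e^{-n\ell}$. By (7) and continuity, $\tau_\gamma$ eventually exists and is smaller than $\tau_n$. Every limit point $\lambda'$ of $\Lambda(\tau_\gamma)/n$ is therefore at least $\lambda$, so $R(\lambda')>\ell$. By (6), there is eventually success at level $\gamma$.

*The rate is at most $\rho_\alpha$.* Let $\ell>\rho_\alpha$, and suppose there is success at levels $\gamma_n\le e^{-n\ell}$ along a subsequence. Pass to a further subsequence on which $\Lambda(\tau_{\gamma_n})/n\to\lambda\in[0,\infty]$. By (6), $R(\lambda)\ge\ell$.

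If $a<\infty$, then (7) gives $G(\lambda)\ge\ell$. Hence $\lambda<\infty$ and $\rho_\alpha\ge\ell$. If $a=\infty$, then $G$ is infinite on $[0,\infty)$, so $\rho_\alpha=S(0)_+\ge R(\lambda)\ge\ell$. Both cases contradict the choice of $\ell$.

*The remaining claims.* If $\alpha>1$, (5) gives $G(\lambda)>0$ for every finite $\lambda$. Since $R(\lambda)\uparrow S(0)$, the rate is positive exactly when $S(0)>0$.

If $S(0)<0$, then $b<\infty$. For all $\tau\le T$,
$$\mathrm{BF}_{S:A}(\pi_\tau)\ge\pi_T(B_\delta)\inf_{B_\delta}f_r\,/\,m_A .$$
For small fixed $\delta$ the right side tends to infinity, so eventually no level is successful. ∎

## Appendix C: Proof of Theorem 2 and the Corollary

*The rate is at least $\rho_U$.* Let $0<\ell<\rho_U$. Suppose that, along a subsequence, both Bayes factors of some $\pi_n\in\mathcal U$ exceed $e^{-n\ell}$. The profile of $\pi_n$ then satisfies
$$u_n(t)\le\min\Big\{\frac{e^{n\ell}f_o(0)}{P_o(t)},\ \frac1{\operatorname{vol}(B_t)}\Big\}.$$
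So Lemma 2(a) applies to $f_r$ with $v(t)=\{M(t)-\ell\}_+$.

For each $t$, either $S(t)\ge\rho_U$ or $M(t)+S(t)\ge2\rho_U$. In both cases $S(t)+v(t)\ge\rho_U$. By (4), the lower exponent of $\mathrm{BF}_{S:A}(\pi_n)$ is then at least $\rho_U>\ell$, a contradiction.

*The rate is at most $\rho_U$.* Let $\ell>\rho_U$, and choose $t$ with $S(t)<\ell$ and $M(t)+S(t)<2\ell$. If $t=0$, the prior $\delta_0$ shows that eventually $\mathrm{BF}_U\ge e^{-n\ell}$.

If $t>0$, then $a<\infty$. After a slight increase of $t$ we may assume $t\ne\|\theta_r\|$. Choose $s$ with $\{M(t)-\ell\}_+<s<\ell-S(t)$, and let
$$\pi_n=(1-e^{-ns})\delta_0+e^{-ns}\,\mathrm{Unif}(B_t).$$
By Lemma 1 and (4),
$$\mathrm{BF}_{0:S}(\pi_n)\ge\frac1{1+e^{n\{M(t)-s+o(1)\}}},\qquad\mathrm{BF}_{S:A}(\pi_n)\ge e^{-n\{s+S(t)+o(1)\}}.\tag{8}$$
Both bounds eventually exceed $e^{-n\ell}$.

*The criterion.* Since $M\ge0$, we have $D_+/2\le\rho_U\le D_+$. If $D<0$, choose $t$ with $M(t)+S(t)<0$. Use $\delta_0$ if $t=0$. Otherwise use the construction above with $M(t)<s<-S(t)$. The bounds in (8) then tend to one and to infinity, so $\mathrm{BF}_U\to1$.

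*Comparison with $\rho_\alpha$.* Let $0<\ell<\rho_U$ and $\gamma=e^{-n\ell}$. Taking $t$ large shows that $\rho_U\le aK_o(0)/2$, so $\ell<aK_o(0)=G(0)$. By (7) with $\tau_n=1$, the scale $\tau_\gamma$ eventually exists. Eventually also $\mathrm{BF}_U<\gamma$, so (1) gives success at level $\gamma$. Hence $\rho_\alpha\ge\rho_U$. ∎

*Proof of the Corollary.* By passing to subsequences, we may assume that $a$ and $b$ exist. Here $J=0$, so $M$ and $S$ are non-negative. With $t_0=\|\theta_o\|/2$, monotonicity gives $D\ge\min\{S(t_0),M(t_0)\}>0$.

Now let $K_o=K_r=K$. As $t$ varies, $k=k_o(t)$ ranges over $[0,K(0)]$, so
$$\rho_U=\min_{0\le k\le K(0)}\max\Big\{bk,\ \frac{a\{K(0)-k\}+bk}2\Big\}.$$
If $a=1$, this equals $K(0)/2$. If $b=1$, it equals $K(0)a/(a+1)$, read as $K(0)$ for $a=\infty$. This proves (2).

If $a=b=1$, then $G+R=K(0)$. Hence $\rho_\alpha\le K(0)/2=\rho_U\le\rho_\alpha$. ∎

## Appendix D: Thresholds in the normal model

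In this appendix we write $d$ for $d_*$ and measure $t$ in units of $|\theta_o|$. Up to a common positive factor,
$$M(t)=1-(1-t)_+^2,\qquad S(t)=c(|d|-t)_+^2-J,\qquad J=(1-d)^2/w.$$

*Normal sceptic.* The condition $S(0)>0$ reads $|d|\sqrt{1+c}>|1-d|$, which is the first row of Table 1. For negative $d$ it requires $|d|>(1+\sqrt{1+c})/c>1/c$.

For $\alpha\in\{0,1\}$, $G(\lambda)>0$ holds exactly when $\lambda<\lambda_\alpha=\sup_{t>0}M(t)/t^\alpha$. Here $\lambda_0=1$ and $\lambda_1=2$. The function $R$ is non-decreasing, concave and finite, hence continuous on $(0,\infty)$. Therefore $\rho_\alpha>0$ exactly when $R(\lambda_\alpha)>0$.

*Cauchy sceptic.* We have $R(1)=\min\{cd^2,1\}-J$. The additional condition $J<1$ means $|d-1|<\sqrt w$. For negative $d$ it forces $|d|<\sqrt w-1<1/c$, which is incompatible with $S(0)>0$.

*Laplace sceptic.* For $|d|\le1/c$ we have $R(2)=S(0)$. Otherwise $R(2)=2|d|-1/c-J$, that is,
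$$wR(2)=\begin{cases}3w-(d-1-w)^2,&d>1/c,\\-w-(|d|+1-w)^2,&d<-1/c.\end{cases}$$
At $d=1/c$ the sign of $R(2)$ is that of $1/c-d_R$, which is the sign of $3-c$. The lower threshold is therefore $d_R$ for $c\le3$ and $1+w-\sqrt{3w}$ for $c>3$. The upper threshold is $1+w+\sqrt{3w}$.

*All sceptics.* Taking $t=0$ and $t$ large gives $D\le\min\{cd^2,1\}-J$, which excludes $d\le0$.

For $d\ge1$ this bound is an equality. Indeed, $M+S\ge1-J$ for $t\ge1$. On $[0,1]$ the same inequality holds if $c\ge1$. If $c<1$, then $M+S$ is concave on $[0,1]$ and is minimised at an endpoint.

For $0<d<1$ it suffices to minimise $2t-t^2+c(d-t)^2$ over $[0,d]$. The derivative is affine and positive at $t=d$. The minimiser is $0$ if $cd\le1$, and $(cd-1)/(c-1)$ otherwise. Thus
$$D=\begin{cases}cd^2-(1-d)^2/w,&cd\le1,\\[2pt]1-\dfrac{2c^2(1-d)^2}{c^2-1},&cd>1.\end{cases}$$
This is continuous and strictly increasing in $d\in(0,1)$. Its zero lies in the first branch exactly when $c\le3$, and equals $d_U$ in both cases. ∎

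## Appendix E: Proof of Theorem 3

Write $z=|z_o|$. For the prior $\mathrm N(0,g\sigma_o^2)$, direct integration gives
$$F(g):=-2\log\mathrm{BF}_{0:S}=F_0(g)-\log(1+g),\qquad F_0(g)=\frac{z^2g}{1+g},$$
$$H(g):=-2\log\mathrm{BF}_{S:A}=H_0(g)+\log\frac{1+cg}{1+c},\qquad H_0(g)=\frac{z_r^2}{1+cg}-Q.$$
The function $F$ increases on $[0,z^2-1]$ and decreases afterwards. Success at level $e^{-x/2}$ therefore means that $x=F(g)\le H(g)$ for some $g\in(0,z^2-1]$. We also have
$$\min(1,g)\le\frac{1+cg}{1+c}\le\max(1,g).\tag{9}$$

If $z_r^2>Q$, the increasing function $F_0$ meets the decreasing function $H_0$ at a unique $g_*>0$. Eliminating $g_*$ gives (3), so their common value is $\zeta$. In all cases, $\min\{F_0(g),H_0(g)\}\le\zeta$ for every $g$. By (9), every successful $x$ satisfies $x\le\zeta+\log z^2$.

For the reverse bound, put $x=\zeta-\log z^2-1$. If $x<1$, the claim follows from $-2\log\mathrm{BF}_S\ge0$. Suppose $x\ge1$. Then $F(\min\{g_*,z^2-1\})\ge x$, because $\zeta<z^2$. So $F(g)=x$ for some $g\le\min\{g_*,z^2-1\}$. Since $1\le F(g)\le z^2g$, we have $g\ge z^{-2}$. By (9),
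$$H(g)\ge H_0(g_*)-\log z^2>x.$$
Hence $-2\log\mathrm{BF}_S\ge x$.

Finally, let $z_r^2\le Q$. Success would imply $0<F(g)\le\log\max(1,g)$, and so $1<g\le z^2-1$. Then $z^2/2-\log2=F(1)\le\log z^2$, which is false for $z^2\ge5$. ∎

## Appendix F: Proof of Theorem 4

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. By scaling and symmetry, take $\sigma_o=1$ and $z=z_o>0$. Suppose that $\mathrm{BF}_U<1/2$ and $d\le1-1/\sqrt2$. Put $x=dz$ and $y=z-x$. Then $y\ge z/\sqrt2$, $Q=y^2/w$ and $m_A=\phi(\sqrt Q)/\sqrt w$.

The sceptic $\delta_0$ must have $\mathrm{BF}_{S:A}<1/2$, which means
$$cx^2>Q+\log\{4(1+c)\}.\tag{10}$$
In particular, $|x|\sqrt{1+c}>y$.

For $t>0$, consider the sceptic
$$\pi=(1-\varepsilon)\delta_0+\varepsilon\,\mathrm{Unif}[-t,t],\qquad\varepsilon=\min\{1,\ 2t\phi(z)/P_o(t)\}.$$
Then $1/\mathrm{BF}_{0:S}(\pi)\le2$ and $\mathrm{BF}_{S:A}(\pi)\ge\min(X,Y)$, where
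$$X=\frac{\sqrt w\,P_r(t)}{2t\,\phi(\sqrt Q)},\qquad Y=\sqrt w\,e^{(Q-z^2)/2}\,\frac{P_r(t)}{P_o(t)}.$$
We obtain a contradiction by finding a $t$ with $X\ge1/2$ and $Y\ge1/2$.

*Case $d\le0$.* Take $t=2|x|$. By (10), $\sqrt c\,|x|>1$, so $P_r(t)>0.68$. Since $|x|\le y=\sqrt{wQ}$,
$$X\ge\frac{0.68}{4\sqrt Q\,\phi(\sqrt Q)}\ge\frac{0.68}{4\phi(1)}>\frac12.$$
Furthermore,
$$z=y-|x|<y\{1-(1+c)^{-1/2}\}\le y\{1-(1+c)^{-1}\}^{1/2}=\sqrt Q.$$
Hence $Y>0.68$.

*Case $0<d\le1-1/\sqrt2$.* Now $x\le(\sqrt2-1)y$, so (10) gives $c>2+2\sqrt2>4.8$ and $cx^2>3.1$. Take
$$t=x-\frac y{c-1}>x\Big(1-\frac{\sqrt{1+c}}{c-1}\Big)>0.36x.$$
Put $\xi=\sqrt c\,(x-t)=\sqrt c\,y/(c-1)$, so that $z-t=\sqrt c\,\xi$.

Mills' ratio $\mu(s)=\Phi(-s)/\phi(s)$ is decreasing. For $s\ge0$ it satisfies $\mu(s)\ge2/(s+\sqrt{s^2+4})\ge1/(1+s)$ (Birnbaum, 1942). Monotonicity of $\mu$ and $2ctx>2.2$ give
$$P_r(t)=\Phi(-\xi)-\Phi(-\xi-2t\sqrt c)\ge(1-e^{-2ctx})\,\Phi(-\xi)\ge\tfrac78\,\mu(\xi)\phi(\xi).$$
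Also $P_o(t)\le\Phi(-\sqrt c\,\xi)\le\mu(\xi)\phi(\sqrt c\,\xi)$. Therefore
$$Y\ge\frac78\exp\Big\{\frac{Q+(c-1)\xi^2-z^2}2\Big\}=\frac78\exp\Big\{\frac{c^2y^2}{c^2-1}-\frac{z^2}2\Big\}\ge\frac78.$$

Since $c>4.8$, we have $\xi\le0.58y$ and $Q-\xi^2\ge0.48y^2$. In addition, $2t\le2x\le0.83y$. Hence
$$X\ge\frac78\cdot\frac{e^{0.24y^2}}{0.83y(1+0.58y)}\ge\frac12\cdot\frac{e^{0.24y^2}}{0.48y+0.28y^2}\ge\frac12\cdot\frac{e^{0.24y^2}}{0.48+0.4y^2},$$
where the last step uses $y\le1+y^2/4$. With $s=0.24y^2$, the final denominator is $0.48+5s/3<1+s+s^2/2\le e^s$. Thus $X>1/2$, which completes the contradiction.

*Optimality.* Let $1-1/\sqrt2<d\le1$, and choose $c$ so large that $d_U<d$. Keep the two estimates and $c$ fixed, and let the standard errors tend to zero. Assumptions (A1) and (A2) hold along this sequence, so Theorem 2 and Table 1 give $\mathrm{BF}_U\to0$. ∎
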